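\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}

\title{Simultaneous gains over the efficiency bound in doubly robust regression with completely missing covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For generalized linear regression with covariates that are missing from a target study but recorded in a source study, Zhao and Deng (2026) give an estimator that is root-$n$ consistent when either of two working models is correct. It attains the semiparametric efficiency matrix when both are. We study how far this matrix can be improved in every direction at once. We assume smooth, identified working models and finite moments, and that the two variance components paid for protection against misspecification are positive definite. A single estimator of all $d$ coefficients then has an asymptotic mean squared error matrix strictly below the bound. This holds along every sequence of laws that approaches the intersection of the two models while keeping one of them correct. The estimator removes a fraction of order $\min\{\kappa,(d\log(e/\kappa))^{-1/2}\}$ of the two components, where $\kappa$ measures their balance. This order is optimal for proportional components, and optimal up to the logarithmic factor in general. If the largest ratio $\bar\kappa$ of one component to the other tends to zero with $d$ fixed, a second estimator reduces the cost of the smaller component from order $\bar\kappa$ to the optimal order $\bar\kappa^4$. For one coefficient the exact constant is $\pi/4$. When exactly one working model is correct, both estimators are efficient in that model.
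\end{abstract}

\section{Introduction}

A biobank is assembled before most of the questions that it will be used to answer. An analyst may therefore find that a covariate $X$ was measured on none of its participants, although the outcome $Y$ and the other covariates $Z$ were. A second study that records $(Y,X,Z)$ can fill the gap if the law of $X$ given $(Y,Z)$ is the same in the two populations.

Zhao and Wang (2026) use this sub-population shift assumption for linear regression, and Zhao and Deng (2026) treat generalized linear estimating equations. The estimator of the latter paper, DRTL-CMC, combines a model for the density ratio with a model for the missing covariates. It is asymptotically normal when either model is correct. When both are correct, its covariance is the semiparametric efficiency matrix. We ask whether one estimator of the coefficient vector can do better for every linear contrast, while staying protected against the failure of either model.

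A regular estimator cannot, because the efficiency matrix is also the bound for regular estimation in the union of the two models (Robins and Rotnitzky, 2001). Accordingly, the methods of Cao et al.\ (2009), Tan (2010) and Lyu and Liu (2023) gain only when one model is wrong. Testa et al.\ (2025) clip a scalar doubly robust estimator to limit its error when both models are wrong. Their efficiency theorem recovers the usual bound, and they also consider a version in which clipping remains active. Liu et al.\ (2026) dominate first-order estimators in structure-agnostic models by removing bias, which is a different mechanism from ours.

The opening comes from the fact that a union of models is not convex. Van der Vaart (1989) studies information bounds when the tangent cone is not a linear space, and Cai and Low (2004) obtain minimax rates for one linear functional over a union of convex sets. A matrix improvement is a demanding goal. In an unrestricted Gaussian location model it is impossible, and James--Stein shrinkage lowers total risk only by raising the risk of some contrasts.

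Our contributions hold under conditions (C1)--(C3) of Section~\ref{sec:theory}. At laws where both models are correct, they also require two components $\Sigma_A,\Sigma_B$ of the efficiency matrix to be positive definite.
\begin{itemize}
\item We construct one estimator whose asymptotic risk matrix is strictly below the efficiency matrix at such laws. The bound holds along all sequences in the union model that converge to the law, at any speed, so it is not a form of pointwise superefficiency.
\item We determine the order of the best simultaneous gain as a function of the dimension and the balance of $\Sigma_A$ and $\Sigma_B$. The bounds match up to absolute constants for proportional matrices, and up to the square root of a logarithm otherwise.
\item When one component is much smaller than the other, we prove a fourth-power law for the unavoidable part of its cost. The constant is exact for a scalar parameter.
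\end{itemize}

\section{Methodology}

\subsection{Problem Statement and Identification Assumption}

Write $V=(Y,Z^\top)^\top$, where $Z$ contains an intercept. We observe $n$ independent copies of $(X,V)$ from a source law $P_1$ and, independently, $N$ copies of $V$ from a target law $P_0$. The empirical measures are $\PP_1$ and $\PP_0$. Put $P=(P_0,P_1)$ and $m=n+N$, and assume $n/m\to\rho\in(0,1)$. The conditional law of $X$ given $V$ is shared, and $P_0$ has density $w$ with respect to the source law of $V$.

For an inverse link $g$, the target coefficient $\beta_0$ solves
\[
\Psi_0(\beta):=P_1\{w\,\varphi(\cdot\,;\beta)\}=0,\qquad
\varphi(x,v;\beta)=(x^\top,z^\top)^\top\{y-g(x^\top\beta_x+z^\top\beta_z)\}.
\]
We estimate $\theta(P)=L\beta_0\in\R^d$ for a fixed matrix $L$. The choice $L=I$ gives the whole coefficient vector.

The working models are $\omega(v;\eta)=\exp(\eta^\top v)$ for $w$ and $q(x\mid v;\gamma)$ for the conditional law. Let $\M_w$ and $\M_q$ be the sets of laws for which the respective model is correct, and let $\M=\M_w\cup\M_q$. With $\bar\varphi(v;\beta,\gamma)=\int\varphi(x,v;\beta)q(x\mid v;\gamma)\,dx$, the DRTL-CMC estimator $\wh\beta$ solves
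\begin{equation}\label{eq:dr}
\wh\Psi(\beta):=\PP_0\bar\varphi(\cdot\,;\beta,\wh\gamma)
+\PP_1\big[\omega(\cdot\,;\wh\eta)\{\varphi(\cdot\,;\beta)-\bar\varphi(\cdot\,;\beta,\wh\gamma)\}\big]=0.
\end{equation}
We write $\wh\theta_{\rm DR}=L\wh\beta$. The notation $G\preceq G'$ means that $G'-G$ is positive semidefinite.

\subsection{Two Components of the Efficiency Bound}\label{sec:components}

An influence function in this design is a pair $f=(f^0,f^1)$, with one entry for each sample. Define
\[
\langle f,h\rangle=\frac{P_0(f^0h^{0\top})}{1-\rho}+\frac{P_1(f^1h^{1\top})}{\rho}.
\]
Let $J=-\{\partial_\beta\Psi_0(\beta_0)\}^{-1}$, $\zeta=LJ\varphi(\cdot\,;\beta_0)$ and $\mu=\E(\zeta\mid V)$. The efficiency matrix in Theorem~4 of Zhao and Deng (2026), transformed by $L$, is
\[
\Sigma=\langle f,f\rangle,\qquad f=(\mu,\ w(\zeta-\mu)).
\]
For $P\in\M_w$, put
\[
\rho_V=\frac{\rho}{\rho+(1-\rho)w},\quad
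Q=P_0(\rho_V\mu V^\top)\{P_0(\rho_VVV^\top)\}^{-1},\quad
r=\rho_V(\mu-QV),\quad f_A=(r,-wr).
\]
For $P\in\M_q$, let $\dot\ell=\partial_\gamma\log q$ at the true parameter, and put
\[
\zeta_q=P_1\{w(\zeta-\mu)\dot\ell^\top\}(P_1\dot\ell\dot\ell^\top)^{-1}\dot\ell,\qquad
f_B=(0,\ w(\zeta-\mu)-\zeta_q).
\]
Set $\Sigma_A=\langle f_A,f_A\rangle$, $\Sigma_B=\langle f_B,f_B\rangle$ and $S=\Sigma_A+\Sigma_B$.

Since $P_0(rV^\top)=0$, we have $\langle f-f_A,f_A\rangle=P_0\{(\mu-r/\rho_V)r^\top\}/(1-\rho)=0$. The definition of $\zeta_q$ gives $\langle f-f_B,f_B\rangle=0$, and conditional centering gives $\langle f_A,f_B\rangle=0$. Thus, when both models are correct, $f_0=f-f_A-f_B$, $f_A$ and $f_B$ are orthogonal, and
\[
\Sigma=\Sigma_0+\Sigma_A+\Sigma_B,\qquad \Sigma_0=\langle f_0,f_0\rangle.
\]
The efficiency bounds in $\M_w$ and $\M_q$ are $\Sigma-\Sigma_A$ and $\Sigma-\Sigma_B$. Bounds of this kind are classical (Chen et al., 2008), and we verify these two in Appendix~\ref{app:lower}. So $\Sigma_A$ is paid for protection against a wrong density ratio, and $\Sigma_B$ for protection against a wrong covariate model.

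\subsection{Correction Rules}

Near the intersection of the two models, the problem reduces to the following one. We observe independent vectors
\begin{equation}\label{eq:gauss}
A\sim N(\alpha,\Sigma_A),\qquad B\sim N(\nu,\Sigma_B),\qquad \alpha=0\ \text{ or }\ \nu=0,
\end{equation}
and estimate $\alpha+\nu$. DRTL-CMC corresponds to $A+B$. We say that a correction rule $H$ has \emph{gain} $G$ if
\[
\E\{A+B+H(A,B)-\alpha-\nu\}^{\otimes2}\preceq S-G
\]
for all means allowed in \eqref{eq:gauss}, where $u^{\otimes2}=uu^\top$.

The \emph{standard problem} is the case $(\Sigma_A,\Sigma_B)=(I,\kappa I)$. There we write $A=a$ and $B=\sqrt\kappa\,b$, and reuse $\alpha,\nu$ for the means of $a,b$. The target is then $\alpha+\sqrt\kappa\,\nu$.

\section{Practical Estimation}

\subsection{Estimation of the Two Components}\label{sec:plug}

Let $\wh\eta$ minimize $\PP_1\omega(\cdot\,;\eta)-\PP_0(\eta^\top V)$, let $\wh\gamma$ maximize $\PP_1\log q$, and let $\wh\beta$ minimize $|\wh\Psi|$. Put $\wh\omega=\omega(\cdot\,;\wh\eta)$ and $\wh J=-\{\partial_\beta\wh\Psi(\wh\beta)\}^{-1}$. Define $\wh\zeta,\wh\mu,\wh Q,\wh r,\wh\zeta_q,\wh\Sigma_A,\wh\Sigma_B$ by substituting the fitted models, the empirical measures and $n/m$ in Section~\ref{sec:components}. Integrals against $q$ are evaluated exactly. The two statistics that drive the correction are
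\[
\wh A=\PP_0\wh r-\PP_1(\wh\omega\wh r),\qquad
\wh B=\PP_1\{\wh\omega(\wh\zeta-\wh\mu)\}.
\]

\subsection{Estimation under a Single Working Model}

For $\M_q$ we use the one-step imputation estimator $\wh\theta_q=\wh\theta_{\rm DR}+\PP_0\wh\mu$.

For $\M_w$ we use cross-fitting (Chernozhukov et al., 2018). Split each sample into halves, with empirical measures $\PP_s^{(j)}$, $j=1,2$. Repeat Section~\ref{sec:plug} without the $j$th halves, but replace $\wh\mu$ by the histogram regression of $\wh\zeta$ on $V$ in the source data. The histogram uses cubes of volume $m^{-1/2}$ and is zero on empty cubes. Let $\wh u_j$ be the resulting estimate of $u=\mu-r$, and set
\[
\wh\theta_w=\wh\theta_{\rm DR}+\PP_1(\wh\omega\wh\zeta)
+\frac12\sum_{j=1}^2\{\PP_0^{(j)}\wh u_j-\PP_1^{(j)}(\wh\omega\wh u_j)\}.
\]

\subsection{Specification of the Correction}\label{sec:rules}

For positive definite $\Sigma_A,\Sigma_B$, define
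\begin{equation}\label{eq:kappa}
\kappa=\max\{t:\ t\Sigma_A\preceq\Sigma_B,\ t\Sigma_B\preceq\Sigma_A\}\in(0,1],\qquad
\bar\kappa=\min\{t:\ \Sigma_B\preceq t\Sigma_A\}.
\end{equation}

\paragraph{The first rule.}
Put $\Lambda=\log(e/\kappa)$, $\tau=2\sqrt{d\Lambda}+2\Lambda$ and $\delta=\min(\kappa,1/\tau)/600$. For $a,b\in\R^d$, let
\begin{gather*}
k(a)=\Big\{1+\frac{(|a|^2-d)_+}{54\tau}\Big\}^{-1/2}a,\qquad
\iota(a)=\min\Big\{1,\Big(\frac{|a|^2-d}{\tau}-1\Big)_+\Big\},\\
h_\kappa(a,b)=-\delta k(a)-\delta\kappa^{-1/2}\iota(a)k(b).
\end{gather*}
This is bounded shrinkage in the spirit of Efron and Morris (1971) and Bickel (1984). It shrinks $a$, and it also shrinks $b$ when a large value of $|a|$ indicates that $b$ has mean zero.

With $K=(\kappa\Sigma_A)^{1/2}\Sigma_B^{-1}$ and $\Xi\sim N(0,I-K\Sigma_BK^\top)$, define
\[
H^A(A,B)=\Sigma_A^{1/2}\,\E_\Xi h_\kappa(\Sigma_A^{-1/2}A,\ KB+\Xi).
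\]
Define $H^B$ by interchanging $(A,\Sigma_A)$ and $(B,\Sigma_B)$. The first rule is $H_1=(H^A+H^B)/2$.

\paragraph{The second rule.}
Let $\phi$ be the standard normal density. For scalar $a,b$ and a number $\kappa>0$, put $\lambda=\kappa^{-1/8}$ and $\kappa'=\kappa(3d-2+\kappa^{1/4})$. Define
\begin{gather*}
\varsigma(b)=\operatorname{sign}(b)(|b|-\lambda)_+,\qquad
\varrho(\nu)=\E_{b\sim N(\nu,1)}\{\varsigma(b)-\nu\}^2,\\
U(b)=1-2\cdot1\{|b|\le\lambda\}+\min(b^2,\lambda^2)-\varrho(0),\qquad
W=\kappa'^2\int U^2\phi,\\
j(a)=2\sqrt\pi\,a\phi(a),\qquad j_0(a)=-\frac W2\int_0^aj(t)^2dt,\\
\tilde h_\kappa(a,b)=j_0(a)-\kappa'U(b)j(a)+\sqrt\kappa\{\varsigma(b)-b\}.
\end{gather*}
The last term soft-thresholds $b$ (Donoho and Johnstone, 1994). The middle term offsets the resulting risk by shrinking $a$ in proportion to Stein's (1981) estimate of that risk. The first term offsets the noise in the middle term.

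For vectors, apply $\tilde h_\kappa$ to each coordinate. With $\tilde\kappa=\bar\kappa(1+\bar\kappa)$ and $\Xi\sim N(0,\tilde\kappa\Sigma_A-\Sigma_B)$, the second rule is
\[
H_2(A,B)=\Sigma_A^{1/2}\,\E_\Xi\tilde h_{\tilde\kappa}\big(\Sigma_A^{-1/2}A,\ (\tilde\kappa\Sigma_A)^{-1/2}(B+\Xi)\big).
\]

\subsection{The Corrected Estimators}

We check the working models with characteristic functions, as in Bierens (1982). Let $e_s(u)=\exp(is^\top u)$, and let $\|\cdot\|$ be the $L^2$ norm over $s\sim N(0,I)$. Put
\[
\wh D_w=\|\PP_0e_s(V)-\PP_1\{\wh\omega e_s(V)\}\|,\qquad
\wh D_q=\Big\|\PP_1\Big\{e_s(X,V)-\int e_s(x,V)q(x\mid V;\wh\gamma)dx\Big\}\Big\|.
\]
Let $\wh\chi_w=\min\{1,(m^{1/4}\wh D_w-1)_+\}$, and define $\wh\chi_q$ in the same way. For $l=1,2$, compute $H_l$ with $(\wh\Sigma_A,\wh\Sigma_B)$ and set
\begin{equation}\label{eq:final}
\begin{aligned}
\wh\theta_l^\circ&=\wh\theta_{\rm DR}+m^{-1/2}H_l(\sqrt m\wh A,\sqrt m\wh B),\\
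\wh\theta_l&=\wh\theta_l^\circ+\wh\chi_w(\wh\theta_q-\wh\theta_l^\circ)+\wh\chi_q(\wh\theta_w-\wh\theta_l^\circ).
\end{aligned}
\end{equation}
Any quantity that requires the inverse of a singular sample matrix is set to zero.

\section{Theoretical Properties}\label{sec:theory}

All dimensions are fixed as $m\to\infty$. We state our own regularity conditions, and from now on include them in the definitions of $\M_w$ and $\M_q$.
\begin{itemize}
\item[(C1)] The parameters $\beta,\eta,\gamma$ range over compact convex sets. The functions $\varphi$, $\omega$ and $\log q$ are twice continuously differentiable in them. These functions and derivatives are bounded, uniformly in the parameters, by some $F(x,v)\ge1+|v|$.
\item[(C2)] For every $t\ge1$, $M_t(P):=P_1\{F^t+w^t+\sup_\gamma\int F(x,V)^tq(x\mid V;\gamma)dx\}$ is finite.
\item[(C3)] The function $\Psi_0$ has a unique zero, and the population criteria for $\eta$ and $\gamma$ have unique optimizers $\bar\eta$ and $\bar\gamma$. These points are interior, and the Jacobian and the two Hessians are nonsingular there.
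\end{itemize}
The conditions allow Gaussian covariates and an unbounded density ratio. They place no smoothness requirement on the nuisance function that is misspecified.

We write $P_m\to P$ if all the laws lie in $\M$, both components converge in total variation, and $\sup_mM_t(P_m)<\infty$ for every $t$. No rate is required. An estimator $\wh\theta$ has \emph{risk at most $R$ at $P$} if, along every sequence $P_m\to P$, the error $\sqrt m\{\wh\theta-\theta(P_m)\}$ is tight and each of its weak limits has second moment matrix $\preceq R$.

If $P\in\M_w\cap\M_q$, the error of DRTL-CMC tends to $N(0,\Sigma)$ along every such sequence (Lemma~\ref{lem:expand}). Our main result improves on this. Define
\[
\Gamma_d(\kappa)=\min\Big\{\kappa,\ \frac1{\sqrt{d\log(e/\kappa)}}\Big\}.
\]

\begin{theorem}[Simultaneous gain]\label{thm:main}
Assume sub-population shift and (C1)--(C3). There are absolute constants $c_1,c_2>0$ for which the following statements hold.
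\begin{enumerate}
\item[(a)] If $P\in\M_w\cap\M_q$ and $\Sigma_A,\Sigma_B$ are positive definite, then $\wh\theta_1$ has risk at most
\[
\Sigma-c_1\Gamma_d(\kappa)(\Sigma_A+\Sigma_B)
\]
at $P$, with $\kappa$ as in \eqref{eq:kappa}.
\item[(b)] If any estimator has risk at most $\Sigma-\varepsilon(\Sigma_A+\Sigma_B)$ at such a law, then $\varepsilon\le c_2\min(\kappa,d^{-1/2})$. If $\Sigma_A$ and $\Sigma_B$ are also proportional, then $\varepsilon\le c_2\Gamma_d(\kappa)$.
\item[(c)] If $P\in\M_w\setminus\M_q$, then $\sqrt m\{\wh\theta_l-\theta(P_m)\}$ tends to $N(0,\Sigma-\Sigma_A)$ along every $P_m\to P$, for $l=1,2$. If $P\in\M_q\setminus\M_w$, the limit is $N(0,\Sigma-\Sigma_B)$. In each case the covariance is the efficiency bound of the correct model, and is no larger than that of DRTL-CMC.
\end{enumerate}
\end{theorem}

The next theorem gives a finer answer when $\Sigma_B$ is small. Its benchmark is $\Sigma-\Sigma_B$, the bound available to an analyst who knows that the covariate model is correct.

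\begin{theorem}[Fourth-power law]\label{thm:four}
Let $P$ be as in Theorem~\ref{thm:main}(a). For $\bar\kappa$ below a positive constant depending only on $d$, the estimator $\wh\theta_2$ has risk at most
\[
\Sigma-\Sigma_B+\Big\{\frac\pi4\,d(3d-2)^4+o(1)\Big\}\bar\kappa^4\,\Sigma_A
\]
at $P$. Conversely, if any estimator has risk at most $\Sigma-\Sigma_B+\varepsilon\Sigma_A$ at $P$, then $\varepsilon\ge\{\pi/4-o(1)\}\bar\kappa^4$. The $o(1)$ terms depend only on $d$ and $\bar\kappa$, and vanish as $\bar\kappa\to0$. The same statements hold with $A$ and $B$ interchanged, in the rule $H_2$ as well.
\end{theorem}

For a single coefficient, the smallest attainable risk is therefore
\[
\Sigma_0+\Sigma_A+\Big\{\frac\pi4+o(1)\Big\}\frac{\Sigma_B^4}{\Sigma_A^3}
\qquad(\Sigma_B/\Sigma_A\to0),
\]
whereas DRTL-CMC has risk $\Sigma_0+\Sigma_A+\Sigma_B$.

Positive definiteness holds for the whole coefficient vector in the leading example of Zhao and Deng (2026).

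\begin{proposition}\label{prop:example}
Let $P\in\M_w\cap\M_q$ and $L=I$. Let $Y$ be binary, $g$ logistic, and $X$ scalar with a homoscedastic Gaussian linear working model. Suppose that $\beta_{x,0}\ne0$ and that the nonconstant coordinates of $Z$ have a joint target density given $Y=0$. Suppose also that $\E(X\beta_{x,0}+Z^\top\beta_{z,0}\mid Y=0,Z)$ is not constant. Then $\Sigma_A$ and $\Sigma_B$ are positive definite.
\end{proposition}

Appendix~\ref{app:gauss} treats the Gaussian problem. Appendix~\ref{app:stat} deduces the two theorems and proves the proposition.

\section{Discussion}

When its two components are positive definite, the efficiency matrix overstates the cost of double robustness in every direction. The part that can be recovered for all contrasts at once decreases with the dimension. For fixed dimension and very unequal components, almost all of the smaller component can be recovered.

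The results have several limitations. The proof gives $c_1=1/9600$, so $H_1$ establishes the order of the gain and has not been tuned for applications. The risk statements concern limit laws. A strict improvement requires a nonregular estimator, and we do not claim that Wald intervals centered at it are valid. We make no claim at intersection laws where $\Sigma_A$ or $\Sigma_B$ is singular. The logarithmic gap for nonproportional matrices and the best dependence on $d$ in Theorem~\ref{thm:four} remain open.

\appendix
\section{The Gaussian Problem}\label{app:gauss}

We use Stein's identity $\E\{(a-\alpha)h(a)\}=\E\nabla h(a)$ for $a\sim N(\alpha,I)$ and Lipschitz $h$. The letter $C$ denotes an absolute constant.

\subsection{Properties of gains}

\begin{lemma}\label{lem:basic}
Let all covariance matrices be positive definite.
\begin{enumerate}
\item[(i)] Every gain satisfies $G\preceq\Sigma_A$ and $G\preceq\Sigma_B$.
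\item[(ii)] The average of rules with gains $G,G'$ has gain $(G+G')/2$.
\item[(iii)] A gain attainable for $(\Sigma_A',\Sigma_B')$ is attainable whenever $\Sigma_A\succeq\Sigma_A'$ and $\Sigma_B\succeq\Sigma_B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $\nu=0$, the vector $B$ is ancillary and the minimax risk for $c^\top\alpha$ is $c^\top\Sigma_Ac$. This and symmetry give (i). Part (ii) follows from the matrix convexity of $u\mapsto u^{\otimes2}$.

For (iii), let $A'=\Sigma_A'\Sigma_A^{-1}A+\Xi$, where $\Xi\sim N(0,\Sigma_A'-\Sigma_A'\Sigma_A^{-1}\Sigma_A')$ is independent noise. Then $A'$ has covariance $\Sigma_A'$, is independent of $A-A'$, and has mean zero if $A$ does. Define $B'$ similarly. The error of $A+B+H(A',B')$ is the error in the primed problem plus an independent centered vector with covariance $S-S'$. Hence the gain is preserved. By Jensen's inequality, it is still preserved after averaging over the noise.
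\end{proof}

\subsection{Attaining the simultaneous gain}

\begin{lemma}\label{lem:attain}
In the standard problem with $\kappa\le1$, the rule $h_\kappa$ has gain $(\delta/2)I$. In \eqref{eq:gauss}, the rule $H_1$ has gain $\Gamma_d(\kappa)S/9600$.
\end{lemma}

\begin{proof}
Fix a unit vector $c$, and write $a_c=c^\top a$ and $k_c=c^\top k$. Put
\[
T=54\tau,\quad R=(|a|^2-d)_+,\quad \psi=(1+R/T)^{-1/2},\quad R'=(d-|a|^2+a_c^2)_+.
\]
Then $a_c^2\le R+R'$. Since $|a|^2-a_c^2$ is stochastically at least $\chi^2_{d-1}$, we have $\E R'\le\sqrt{2d}\le\tau$. Also, $|a|^2-d$ has mean $|\alpha|^2$ and variance $2d+4|\alpha|^2$, so $\E R\le2|\alpha|^2+\tau$. Direct calculation gives, almost everywhere,
\[
k_c(a)^2\le\min(a_c^2,\,T+R'),\qquad
\partial_ck_c(a)\ge\psi-\psi^3a_c^2/T\ge\psi^3-R'/T.
\]
Thus $\E k_c(a)^2\le2T$. Moreover $\psi^3\ge\max\{0,1-3R/(2T)\}$, so $D(\alpha):=\E\partial_ck_c(a)$ satisfies
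\[
D(\alpha)\ge-1/54\ \text{ for all }\alpha,\qquad
D(\alpha)\ge1/2\ \text{ if }|\alpha|^2\le8\tau,\qquad D(0)\ge0.95.
\]

Laurent and Massart (2000, Lemma~1) show that $\Pr(\chi^2_d-d\ge2\sqrt{d\Lambda}+2\Lambda)\le e^{-\Lambda}$. Hence $\E\iota(a)\le\kappa$ when $\alpha=0$. When $|\alpha|^2\ge8\tau$, Chebyshev's inequality and $\tau\ge\max(4,2\sqrt d)$ give
\[
1-\E\iota(a)\le\frac{2d+4|\alpha|^2}{(3|\alpha|^2/4)^2}\le\frac{16}9\Big(\frac1{128}+\frac18\Big)<\frac14.
\]

The function $k$ is odd, $\iota$ is even, and one of the two means is zero. The mixed terms in Stein's identity therefore vanish, and the reduction in risk in direction $c$ is
\begin{equation}\label{eq:gain}
2\delta D(\alpha)-\delta^2\E k_c(a)^2
+2\delta\,\E\iota(a)\,D(\nu)-\frac{\delta^2}\kappa\,\E\iota(a)^2\,\E k_c(b)^2.
\end{equation}
Note that $2T\delta^2\le0.18\delta$.

If $\nu=0$, then $\E k_c(b)^2\le1$ and the last two terms sum to at least $\delta\E\iota(a)$. So \eqref{eq:gain} is at least $(1-0.18)\delta$ when $|\alpha|^2\le8\tau$, and at least $(3/4-1/27-0.18)\delta$ otherwise. If $\alpha=0$, it is at least $(1.9-0.18-1/27-0.18)\delta$. Each bound exceeds $\delta/2$.

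The rule $H^A$ is the construction in Lemma~\ref{lem:basic}(iii) for the pair $(\Sigma_A,\kappa\Sigma_A)$, so it has gain $\delta\Sigma_A/2$. Likewise $H^B$ has gain $\delta\Sigma_B/2$, and $H_1$ has gain $\delta S/4$. If $\Lambda\le d$, then $\tau\le4\sqrt{d\Lambda}$. Otherwise $\tau\le4\Lambda\le4/\kappa$. In both cases $\delta\ge\Gamma_d(\kappa)/2400$.
\end{proof}

\subsection{The limit on the simultaneous gain}

The next proof evaluates the risk in the direction of the unknown mean. It combines integration by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995), with a change of measure of the kind used by Brown and Low (1996).

\begin{lemma}\label{lem:limit}
If a rule $h$ has gain $\varepsilon I$ in the standard problem with $\kappa\le1$, then $\varepsilon\le C\Gamma_d(\kappa)$.
\end{lemma}

\begin{proof}
Assume $\varepsilon>0$. Then $\E|h|^2$ is uniformly bounded, which justifies the integrations below. Lemma~\ref{lem:basic}(i) gives $\varepsilon\le\kappa$. Since $\kappa\Lambda\le1$, this is enough when $\Lambda>d$. Suppose that $\Lambda\le d$, and put
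\[
t_1=\tfrac18\sqrt{\Lambda/d},\qquad t_2=\tfrac18\sqrt{1/d}.
\]
Under the law $\Pi_i$, draw $t$ from the density $p_i(t)=(2/t_i)\sin^2(\pi t/t_i)$ on $[t_i,2t_i]$. Under $\Pi_1$, take $\alpha\sim N(0,tI)$ and $\nu=0$. Under $\Pi_2$, take $\nu\sim N(0,tI)$ and $\alpha=0$. Write $\E_i$ for the expectations, and set
\[
\xi=(a-\alpha)+\sqrt\kappa(b-\nu),\qquad n_1^2=\E_1(\alpha^\top h)^2,\qquad n_2^2=\E_2(\nu^\top h)^2.
\]
Apply the gain inequality in direction $\alpha$ under $\Pi_1$, and in direction $\nu$ under $\Pi_2$. This gives
\begin{equation}\label{eq:two}
\varepsilon t_1d\le-2\E_1(\alpha^\top\xi\ \alpha^\top h)-n_1^2,\qquad
0\le-2\E_2(\nu^\top\xi\ \nu^\top h)-n_2^2.
\end{equation}

\emph{Noise in the observation with nonzero mean.}
Let $\phi_t$ be the $N(0,tI)$ density. Then $d-|\alpha|^2/t=-2t\,\partial_t\log\phi_t(\alpha)$. Integrating by parts first in $\alpha$ and then in $t$, with the data fixed, yields
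\[
\E_1\{\alpha^\top(a-\alpha)\,\alpha^\top h\}
=-\E_1\{(d+1-|\alpha|^2/t)\,\alpha^\top h\}
=-\E_1\Big[\Big\{1+\frac{2(tp_1)'}{p_1}\Big\}\alpha^\top h\Big].
\]
The last factor in braces has a finite second moment that does not depend on $t_1$. So the expression is at most $Cn_1$ in absolute value. In the same way, $|\E_2\{\nu^\top(b-\nu)\,\nu^\top h\}|\le Cn_2$.

\emph{Noise in the other observation.}
Under $\Pi_1$, given $(t,a,b)$, we have $\alpha\sim N(sa,sI)$ with $s=t/(1+t)\in[t_1/2,2t_1]$. Therefore
\begin{equation}\label{eq:other}
\E_1(\alpha^\top b\ \alpha^\top h)=\E_1(s\,b^\top h)+\E_1(sa^\top b\ sa^\top h).
\end{equation}
Jensen's inequality gives $\E_1(sa^\top h)^2\le n_1^2$, and $\E_1(sa^\top b)^2\le4t_1^2d$. The last term of \eqref{eq:other} is thus at most $2t_1\sqrt d\,n_1$ in absolute value. We also obtain $\E_1(a^\top h)^2\le4n_1^2/t_1^2$ and, symmetrically, $\E_2(b^\top h)^2\le4n_2^2/t_2^2$.

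Let $\bar p_1,\bar p_2$ be the marginal densities of $(a,b)$. For the densities $p,p'$ of $N(0,1)$ and $N(0,1+t)$, taken in either order, $\int p^2/p'\le(1-t^2)^{-1/2}$. By joint convexity of this integral,
\[
\max\Big\{\int\bar p_1^2/\bar p_2,\ \int\bar p_2^2/\bar p_1\Big\}\le(1-4t_1^2)^{-d}\le e^{\Lambda/8}.
\]
Cauchy--Schwarz now gives $|\E_1(s\,b^\top h)|\le4(t_1/t_2)e^{\Lambda/16}n_2$. The same bounds hold with the two priors interchanged.

\emph{Conclusion.}
In the first inequality of \eqref{eq:two}, the term \eqref{eq:other} carries the factor $\sqrt\kappa=e^{(1-\Lambda)/2}$. Using $\kappa\Lambda\le1$ and $t_1/t_2=\sqrt\Lambda$, we obtain
\[
\varepsilon t_1d\le Cn_1+Ce^{-\Lambda/4}n_2-n_1^2,\qquad
n_2^2\le Cn_2+Ce^{\Lambda/16}n_1.
\]
The second inequality implies $n_2\le Ce^{\Lambda/32}(1+n_1)$. The first then gives $\varepsilon t_1d\le C(1+n_1)-n_1^2\le C$. Hence $\varepsilon\le C/\sqrt{d\Lambda}$.
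\end{proof}

\subsection{Attaining the fourth power}

\begin{lemma}\label{lem:fourup}
For $\kappa$ below a positive constant depending on $d$, the rule $\tilde h_\kappa$ has mean squared error matrix at most $\{1+\varepsilon_d(\kappa)\}I$ in the standard problem, where
\[
\varepsilon_d(\kappa)=\frac{d\pi W^2}{16}+\kappa\varrho(0)=\Big\{\frac\pi4d(3d-2)^4+o(1)\Big\}\kappa^4.
\]
Consequently, for small $\bar\kappa$, the rule $H_2$ has gain $\Sigma_B-\varepsilon_d(\tilde\kappa)\Sigma_A$.
\end{lemma}

\begin{proof}
The coordinates of the error are independent, and $uu^\top\preceq d\operatorname{diag}(u_i^2)$. It is therefore enough to bound $\mathcal R=\text{risk}+(d-1)\,\text{bias}^2$ for the scalar estimator
\[
a+j_0(a)-\kappa'U(b)j(a)+\sqrt\kappa\,\varsigma(b).
\]
We have $\int j^2=\sqrt\pi$, $\int aj(a)\phi(a)da=1/2$ and $|j_0|\le W\sqrt\pi/4$. Stein's identity gives $\E U(b)=\varrho(\nu)-\varrho(0)=:D(\nu)$. Differentiation gives $D'(\nu)=2\nu\Pr(|b|\le\lambda)$, so for $\lambda\ge1$,
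\begin{equation}\label{eq:D}
D(\nu)\ge\tfrac13\min(\nu^2,\lambda^2).
\end{equation}
As $\kappa\to0$, we have $\varrho(0)=O(e^{-\lambda^2/2})$ and $\int U^2\phi\to\int(b^2-1)^2\phi(b)db=2$. This proves the expansion of $\varepsilon_d$.

Suppose $\nu=0$. Then $U(b)$ and $\varsigma(b)$ are centered, and they are uncorrelated by parity. Since $2j_0'+Wj^2=0$, the risk is
\[
1+\E\{2j_0'(a)+j_0(a)^2+Wj(a)^2\}+\kappa\varrho(0)=1+\E j_0(a)^2+\kappa\varrho(0).
\]
The bias is $\E j_0(a)$. Hence $\mathcal R\le1+\varepsilon_d(\kappa)$.

Suppose $\alpha=0$. Since $j$ and $j_0$ are odd, the risk at $\nu$ minus the risk at zero is
\[
D(\nu)\{\kappa-\kappa'-2\kappa'\E(j_0j)\}+\kappa'^2\,\E(j^2)\,(\E_\nu U^2-\E_0U^2).
\]
The function $\nu\mapsto\E_\nu U^2$ is even, and both it and its second derivative are bounded by $C\lambda^4$. By \eqref{eq:D}, $\E_\nu U^2-\E_0U^2\le C\lambda^4D(\nu)$. The squared bias is at most $\kappa\min(\nu^2,\lambda^2)\le3\kappa D(\nu)$. Therefore
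\[
\mathcal R(\nu)-\mathcal R(0)\le D(\nu)\{(3d-2)\kappa-\kappa'+O(\kappa^2\lambda^4)\}
=D(\nu)\{-\kappa^{5/4}+O(\kappa^{3/2})\}\le0
\]
for small $\kappa$, where the $O(\cdot)$ constants depend only on $d$.

Finally, $B+\Xi$ has covariance $\tilde\kappa\Sigma_A$. Applying the bound to $(A,B+\Xi)$ and averaging over $\Xi$ proves the claim for $H_2$.
\end{proof}

\subsection{Optimality of the fourth power}

We use the Bayes risk identity of Brown (1971) and the differential inequality method of Hodges and Lehmann (1951). The Laplace prior is suggested by the ground state of a weakly coupled Schr\"odinger operator on the line (Simon, 1976).

\begin{lemma}\label{lem:fourlow}
In the standard problem with $d=1$, every estimator has maximum risk at least $1+\{\pi/4-o(1)\}\kappa^4$ as $\kappa\to0$.
\end{lemma}

\begin{proof}
Write the estimator as $a+h(a,b)$. We may suppose that its risk is at most $1+s^2$ with $0<s\le\kappa^2$.

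\emph{Step 1.} Take $\nu=0$ and give $\alpha$ the density $(s/2)e^{-s|\alpha|}$. The marginal density $p$ of $a$ satisfies $|p'/p|\le s$ and, by Jensen's inequality, $p(a)\ge(s/2)e^{-s(|a|+1)}$. The posterior mean is $a+p'/p$, and the Bayes risk is $1-\int p'^2/p\ge1-s^2$. Hence $\iint(h-p'/p)^2p(a)\phi(b)\,da\,db\le2s^2$, and
\begin{equation}\label{eq:local}
\iint(h-p'/p)^2e^{-s(|a|+1)}\phi(b)\,da\,db\le4s.
\end{equation}
In particular $\E_{0,0}h^2\le Cs$, where subscripts denote $(\alpha,\nu)$. Define $T(b)=-2\int h(a,b)a\phi(a)da$. Cauchy--Schwarz, \eqref{eq:local} and $\int a^2\phi^2=1/(4\sqrt\pi)$ give
\begin{equation}\label{eq:varT}
\operatorname{Var}_0T\le\frac{4s}{\sqrt\pi}(1+Cs).
\end{equation}

\emph{Step 2.} Let $\psi(\alpha)=\E_{\alpha,0}h$. The Cram\'er--Rao inequality gives $\psi^2+(1+\psi')^2\le1+s^2$, so $2\psi'\le s^2-\psi^2$ on $\R$. This forces $|\psi|\le s$. Indeed, a value below $-s$ would make $\psi$ diverge at a finite point to the right, and a value above $s$ would do so to the left.

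Differentiating the likelihood ratio twice and applying Cauchy--Schwarz gives $|\psi''|\le C\sqrt s$ on $[0,1]$. A Taylor expansion over $[0,s^{1/4}]$ then shows that
\begin{equation}\label{eq:meanT}
|\E_0T|=2|\psi'(0)|\le Cs^{3/4}.
\end{equation}

\emph{Step 3.} Take $\alpha=0$ and $0<|\nu|\le1$. The risk is
\[
1-\E_\nu T+\E_{0,\nu}(h-\sqrt\kappa\,\nu)^2\ge1-\E_\nu T+\kappa\nu^2-C\sqrt{\kappa s}.
\]
Average over $\pm\nu$. The likelihood ratio $e^{-\nu^2/2}\cosh(\nu b)$ of this mixture has variance $\cosh(\nu^2)-1$ under $N(0,1)$. By \eqref{eq:varT} and \eqref{eq:meanT},
\[
\kappa\nu^2\le\sqrt s\,\Big[\Big\{\frac4{\sqrt\pi}\big(\cosh(\nu^2)-1\big)\Big\}^{1/2}+Cs^{1/4}+C\sqrt\kappa\Big].
\]
Let $\kappa\to0$ and then $\nu\to0$. We obtain $\kappa^2/s\le2/\sqrt\pi+o(1)$, which is the claim.
\end{proof}

\section{Proofs of the Main Results}\label{app:stat}

\subsection{Expansions along convergent sequences}

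Under $P_m=(P_{0,m},P_{1,m})$, write $\Delta_mh=\sqrt m\{(\PP_0-P_{0,m})h^0+(\PP_1-P_{1,m})h^1\}$ and $\theta_m=\theta(P_m)$.

\begin{lemma}\label{lem:expand}
Let $P_m\to P$.
\begin{enumerate}
\item[(i)] There are deterministic numbers $\chi_m$ with $\wh\chi_w-\chi_m=o_p(1)$. If all $P_m\in\M_w$, then $P\in\M_w$ and $\wh\chi_w=0$ with probability tending to one. If $P\notin\M_w$, then $\wh\chi_w=1$ with probability tending to one. The same holds for $q$.
\item[(ii)] If all $P_m\in\M_q$, then $\sqrt m(\wh\theta_q-\theta_m)$ tends to $N(0,\Sigma-\Sigma_B)$.
\item[(iii)] If all $P_m\in\M_w$, then $\sqrt m(\wh\theta_w-\theta_m)$ tends to $N(0,\Sigma-\Sigma_A)$.
\item[(iv)] If $P\in\M_w\cap\M_q$, then
\[
\sqrt m(\wh\theta_{\rm DR}-\theta_m,\wh A,\wh B)=(\Delta_mf,\ \alpha_m+\Delta_mf_A,\ \nu_m+\Delta_mf_B)+o_p(1).
\]
Here $\alpha_m,\nu_m$ are deterministic and $o(\sqrt m)$, and at least one of them is zero. There are also deterministic $\Sigma_{A,m}\to\Sigma_A$ with $\wh\Sigma_A-\Sigma_{A,m}=O_p(m^{-1/2})$, and likewise for $B$.
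\end{enumerate}
\end{lemma}

\begin{proof}
Stack the finite-dimensional statistics of Section~\ref{sec:plug} in a vector $\wh\vartheta$. Include those that use $\wh Q$ only if $P\in\M_w$, and those that use $\wh\zeta_q$ only if $P\in\M_q$. Their estimating functions are continuously differentiable, with envelopes whose moments are bounded along $P_m$. The limiting Jacobian is block triangular and nonsingular.

By total variation convergence and uniform integrability, the population criteria and Jacobians converge uniformly on compact parameter sets. Their sample versions differ from them by $o_p(1)$, also uniformly. Throughout $\M$, the population version of \eqref{eq:dr} at $(\bar\eta,\bar\gamma)$ equals $\Psi_0$. By (C3), $\wh\vartheta$ and its population value $\vartheta_m$ both converge to the value at $P$, and the $\beta$ component of $\vartheta_m$ is the true coefficient. A Taylor expansion gives
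\begin{equation}\label{eq:Z}
\sqrt m(\wh\vartheta-\vartheta_m)=\Delta_m(\text{influence pair at }P)+o_p(1),
\end{equation}
and Lyapunov's central limit theorem applies to the right side.

(i) The statistic $\wh D_w$ is the norm of a Hilbert-valued average with bounded second moments, and it is Lipschitz in $\wh\eta$ with an $O_p(1)$ constant. It therefore differs from its population value $D_w(P_m)$ by $O_p(m^{-1/2})$. Also $D_w(P_m)\to D_w(P)$. By uniqueness of characteristic functions, $D_w$ vanishes exactly on $\M_w$. The claims follow, and the argument for $q$ is identical.

(ii) We have $\partial_\beta P_0\bar\varphi=-J^{-1}$ and $LJ\,\partial_\gamma P_0\bar\varphi=P_1\{w(\zeta-\mu)\dot\ell^\top\}$. In the expansion of $\wh\theta_{\rm DR}+\PP_0\wh\mu$, the terms in $\wh\beta$ therefore cancel. The expansion of $\wh\gamma$ leaves the influence pair $(\mu,\zeta_q)=f-f_B$.

(iv) At $P$, the derivatives of the population version of \eqref{eq:dr} in $\eta$ and $\gamma$ vanish. So $\wh\theta_{\rm DR}$ has influence pair $f$. By \eqref{eq:dr}, $\wh B=\wh\theta_{\rm DR}-\wh\theta_q$ with probability tending to one, so $\wh B$ has influence pair $f_B$.

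The population version of $\wh A$ is $P_1[\{w-\omega(\cdot\,;\eta)\}r_\vartheta]$. Its derivative in $\eta$ at the truth is $-P_0(rV^\top)=0$, and its other derivatives also vanish. So $\wh A$ has influence pair $f_A$. Finally, the population value of $\wh A$ is zero on $\M_w$, and that of $\wh B$ is zero on $\M_q$. Now apply \eqref{eq:Z}.

(iii) A subscript $m$ denotes a quantity evaluated at $P_m$. For a fixed bounded scalar function $h$, its conditional means $\bar h_m$ and $\bar h$ given $V$ satisfy
\[
P_{1,m}|\bar h_m-\bar h|=\sup_{|s|\le1}(P_{1,m}-P_1)\{s(V)(h-\bar h)\}\to0.
\]
By truncation and (C2), for each $\varepsilon>0$ there is thus a continuous, compactly supported $\mu^\circ$ with $\limsup_mP_{1,m}|\mu_m-\mu^\circ|<\varepsilon$.

We follow Stone's (1977) argument for the histogram operator $\mathcal H$. Jensen's inequality gives
\begin{equation}\label{eq:hist}
\E P_{1,m}|\mathcal Hh|^t\le P_{1,m}|h|^t\qquad(t\ge1).
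\end{equation}
A bounded set meets $O(\sqrt m)$ cubes. On these cubes, the expected mass of the empty ones is $O(m^{-1/2})$, and the expected $L^1$ norm of $\mathcal H(\zeta_m-\mu_m)$ is $O(m^{-1/4})$. By (C2), the other cubes contribute arbitrarily little when the set is large. Uniform continuity of $\mu^\circ$ and \eqref{eq:hist} now give $\E P_{1,m}|\mathcal H\zeta_m-\mu_m|\to0$. By interpolation, the same holds in every $L^t$.

Replacing $\zeta_m$ by $\wh\zeta$ changes the histogram by at most $O_p(m^{-1/2})\mathcal HF$. Both $\mathcal H\zeta_m$ and $\mathcal HF$ are independent of the target sample, so the resulting estimate of $Q_m$ is consistent. Hence $P_{1,m}|\wh u_j-u_m|^t=o_p(1)$ for every $t$.

Expand $\wh\theta_w$ in $\wh\beta$ and $\wh\eta$. The terms in $\wh\beta$ cancel, as in (ii). The coefficient of $\wh\eta-\bar\eta_m$ is $P_{0,m}\{(\mu_m-u_m)V^\top\}+o_p(1)=o_p(1)$. Given the training halves,
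\[
\PP_0^{(j)}(\wh u_j-u_m)-\PP_1^{(j)}\{w_m(\wh u_j-u_m)\}
\]
has mean zero and variance $o_p(1/m)$. Thus $\wh\theta_w$ has influence pair $(u_m,w_m(\zeta_m-u_m))$, which is $f-f_A$ evaluated at $P_m$. Its covariance converges to $\Sigma-\Sigma_A$ by the convergence of conditional means and uniform integrability. Lyapunov's theorem completes the proof.
\end{proof}

\subsection{The risk bounds}

By passing to subsequences, we may assume that all $P_m$ lie in the same working model and that the deterministic weights in Lemma~\ref{lem:expand}(i) converge. If $P$ lies in exactly one model, then $\wh\theta_l$ equals the corresponding estimator $\wh\theta_w$ or $\wh\theta_q$ with probability tending to one. This gives the limits in Theorem~\ref{thm:main}(c).

Now let $P$ lie in both models, with $\Sigma_A,\Sigma_B$ positive definite. Write $\Omega=(\Sigma_A,\Sigma_B)$ and $z=(A,B)$. In a neighborhood of the true $\Omega$, each rule is bounded and satisfies
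\begin{equation}\label{eq:lip}
|H_l(z;\Omega)-H_l(z';\Omega')|\le C_P|z-z'|+C_P|z|\,\|\Omega-\Omega'\|+o(1),
\end{equation}
where the last term vanishes uniformly as $\|\Omega-\Omega'\|\to0$. To see this, note that the matrices multiplying $A$ and $B$ are locally Lipschitz in $\Omega$, and that the noise covariances are continuous. The function $h_\kappa$ is bounded, Lipschitz, and continuous in $\kappa$ in the supremum norm. The same holds for $\tilde h_\kappa$ after convolution in $b$ with the nondegenerate Gaussian noise used in $H_2$.

By Lemma~\ref{lem:expand}(iv), $|\sqrt m(\wh A,\wh B)|=o_p(\sqrt m)$. So \eqref{eq:lip} lets us replace $\wh\Omega$ by $\Omega_m=(\Sigma_{A,m},\Sigma_{B,m})$ at a cost of $o_p(1)$. The pairs $f_0,f_A,f_B$ are orthogonal. By Skorokhod's representation and \eqref{eq:lip}, the error $\sqrt m(\wh\theta_l^\circ-\theta_m)$ has the same weak limits as
\[
T+\xi_m+\xi_m'+H_l(\alpha_m+\xi_m,\ \nu_m+\xi_m';\ \Omega_m),
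\]
where $T,\xi_m,\xi_m'$ are independent centered normal vectors with covariances $\Sigma_0,\Sigma_{A,m},\Sigma_{B,m}$. The gains $G$ in Lemmas~\ref{lem:attain} and~\ref{lem:fourup} are continuous in $\Omega$. By Fatou's lemma, every weak limit has second moment matrix at most $\Sigma-G$.

If all $P_m\in\M_q$, then $\wh\theta_l$ is, up to $o_p(m^{-1/2})$, a deterministic convex combination of $\wh\theta_l^\circ$ and $\wh\theta_q$. The latter has limiting covariance $\Sigma-\Sigma_B\preceq\Sigma-G$, by Lemma~\ref{lem:basic}(i). Matrix convexity gives the bound $\Sigma-G$ for $\wh\theta_l$. The case $P_m\in\M_w$ is symmetric. This proves Theorem~\ref{thm:main}(a) and the first claim of Theorem~\ref{thm:four}.

\subsection{The optimality statements}\label{app:lower}

\emph{Paths in the two models.}
Let $P$ lie in both models. For bounded functions $s(v),s_0(v),s_1(x,v)$ and vectors $t_0,t_1$, define
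\[
dP_1^{V,\epsilon}\propto e^{\epsilon s}dP_1^V,\qquad
dP_0^\epsilon\propto e^{\epsilon(s+t_0^\top v+s_0)}dP_0,\qquad
p^\epsilon(x\mid v)\propto e^{\epsilon s_1}q(x\mid v;\bar\gamma+\epsilon t_1).
\]
For small $\epsilon$, the moments in (C2) remain bounded. Condition (C3) persists because the criteria and their derivatives converge uniformly. The path stays in $\M_w$ if $s_0=0$, since the intercept absorbs the normalizing constants. It stays in $\M_q$ if $s_1=0$.

These paths are differentiable in quadratic mean. If the two samples have scores $\sigma^0,\sigma^1$, call $h=((1-\rho)\sigma^0,\rho\sigma^1)$ the direction of the path. At $\epsilon=m^{-1/2}$, the log likelihood ratio is $\Delta_mh-\langle h,h\rangle/2+o_p(1)$ under $P$. Differentiating $\Psi_0$ shows that $\sqrt m\{\theta(P^\epsilon)-\theta(P)\}\to\langle f,h\rangle$.

Let $\mathcal T_w,\mathcal T_q$ be the closures of the directions in the two models. The space $\mathcal T_q$ contains every centered pair of the form $(h^0(V),h^1(V)+t_1^\top\dot\ell)$. It therefore contains the coordinates of $f_A$ and $f_0$.

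The space $\mathcal T_w$ contains all pairs $(0,h^1)$ with $\E(h^1\mid V)=0$. It also contains the coordinates of $(\mu-r,wr)$, because the corresponding scores differ by the linear function
\[
\frac{\mu-r}{1-\rho}-\frac{wr}\rho=\frac{QV}{1-\rho}.
\]
It therefore contains the coordinates of $f_B$ and $f_0$.

If $P$ lies only in $\M_w$, use the same paths with the true conditional density in place of $q$. If it lies only in $\M_q$, take $t_0=0$. These paths show that the coordinates of $f-f_A$ belong to $\mathcal T_w$, and those of $f-f_B$ to $\mathcal T_q$, respectively. They are influence pairs of regular estimators by Lemma~\ref{lem:expand}, so they are efficient (van der Vaart, 1998, Section~25.3). DRTL-CMC is regular by \eqref{eq:Z}. This completes the proof of Theorem~\ref{thm:main}(c).

\emph{Reduction to \eqref{eq:gauss}.}
Suppose that $\wh\theta$ has risk at most $R$ at a law $P$ as in Theorem~\ref{thm:main}(a). Choose countably many path directions that are dense in $\mathcal T_w\cup\mathcal T_q$. Along a subsequence, $\sqrt m\{\wh\theta-\theta(P)\}$ and all the corresponding $\Delta_mh$ converge jointly under $P$. Call the limits $\Theta$ and $\Delta h$, and extend $\Delta$ to the closed linear span by isometry. Le Cam's third lemma gives
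\[
\E\big[e^{\Delta h-\langle h,h\rangle/2}(\Theta-\langle f,h\rangle)^{\otimes2}\big]\preceq R.
\]
By Fatou's lemma, this extends to all $h\in\mathcal T_w\cup\mathcal T_q$.

Restrict $h$ to the span of the coordinates of $(f_0,f_A)$ or of $(f_0,f_B)$. Replace $\Theta$ by its conditional mean given $(T,A,B)=(\Delta f_0,\Delta f_A,\Delta f_B)$. We obtain an estimator of $t+\alpha+\nu$ with risk matrix at most $R$, based on \eqref{eq:gauss} and an independent $T\sim N(t,\Sigma_0)$. Here $t$ is any vector in the range of $\Sigma_0$.

Give $t$ the prior $N(0,M\Sigma_0)$. Then $t-MT/(M+1)$ is centered, is independent of $(T,A,B)$, and has covariance $M\Sigma_0/(M+1)$. Subtract $MT/(M+1)$ from the estimator and average over $T$. The result is a rule for \eqref{eq:gauss} with gain
\begin{equation}\label{eq:reduced}
\Sigma-R-\Sigma_0/(M+1),
\end{equation}
where $M$ can be arbitrarily large.

\emph{Theorem~\ref{thm:main}(b).}
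If $R=\Sigma-\varepsilon S$, then by \eqref{eq:reduced} every gain $\varepsilon'S$ with $\varepsilon'<\varepsilon$ is attainable. Lemma~\ref{lem:basic}(i) gives $\varepsilon\le\kappa$. By Lemma~\ref{lem:basic}(iii), the same gains are attainable for the pair $(S,S)$. Lemma~\ref{lem:limit} with ratio one then gives $\varepsilon\le C/\sqrt d$. If the matrices are proportional, standardize by the larger one and apply Lemma~\ref{lem:limit} directly.

\emph{The converse in Theorem~\ref{thm:four}.}
Choose $c$ with $c^\top\Sigma_Ac=1$ and $c^\top\Sigma_Bc=\bar\kappa$. Restrict $\alpha$ and $\nu$ to multiples of $\Sigma_Ac$ and $\Sigma_Bc$. Then $(c^\top A,c^\top B)$ is sufficient, and estimating $c^\top(\alpha+\nu)$ is the scalar standard problem with ratio $\bar\kappa$. By \eqref{eq:reduced}, its minimax risk is at most $1+\varepsilon$. Lemma~\ref{lem:fourlow} gives the claim. The arguments are symmetric in $A$ and $B$. \qed

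\subsection{Proof of Proposition~\ref{prop:example}}

Write $c^\top\zeta=(c_xx+c_z^\top z)\{y-g(x\beta_{x,0}+z^\top\beta_{z,0})\}$. Since $J$ is nonsingular, $c=0$ exactly when $(c_x,c_z)=0$.

Suppose $c^\top\Sigma_Bc=0$. The Gaussian scores are polynomials in $x$, so $(c_xx+c_z^\top z)g(x\beta_{x,0}+z^\top\beta_{z,0})$ is a polynomial in $x$ for almost every $z$. It tends to zero as $x\beta_{x,0}\to-\infty$, so it is identically zero. Hence $c=0$.

Suppose $c^\top\Sigma_Ac=0$. Then $c^\top\mu$ is almost surely linear in $V$. Let $\sigma^2$ be the conditional variance of $X$. Let $l(z)$ and $t(z)$ be the conditional means of $c_xX+c_z^\top Z$ and $X\beta_{x,0}+Z^\top\beta_{z,0}$ given $Y=0$ and $Z=z$. Put $\bar g(t)=\int g(t+\beta_{x,0}\sigma u)\phi(u)du$. Stein's identity gives
\[
-c^\top\mu(0,z)=l(z)\,\bar g\{t(z)\}+c_x\beta_{x,0}\sigma^2\,\bar g'\{t(z)\}.
\]
This function is real analytic in the nonconstant coordinates of $z$. It agrees with an affine function on a set of positive measure, so it is affine. It also tends to zero along every ray on which $t(z)\to-\infty$, so it is zero.

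It follows that $l=-c_x\beta_{x,0}\sigma^2(\bar g'/\bar g)\circ t$. The ratio $\bar g'/\bar g$ is bounded and not constant, whereas $l$ is affine. Therefore $c_x=0$ and $l=0$, which gives $c=0$. \qed

\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Ann. Statist.} 12, 864--879.

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.

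Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika} 96, 723--734.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} 36, 808--843.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. \emph{J. Amer. Statist. Assoc.} 66, 807--815.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

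Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Lyu, L. and Liu, M. (2023). Improve efficiency of doubly robust estimator when propensity score is misspecified. arXiv:2301.02162.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statist. Sinica} 11, 920--936.

Simon, B. (1976). The bound state of weakly coupled Schr\"odinger operators in one and two dimensions. \emph{Ann. Physics} 97, 279--288.

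Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \emph{Biometrika} 97, 661--682.

Testa, L., Chiaromonte, F. and Roeder, K. (2025). Rescuing double robustness: safe estimation under complete misspecification. arXiv:2509.22446.

van der Vaart, A. W. (1989). On the asymptotic information bound. \emph{Ann. Statist.} 17, 1487--1500.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhao, H. and Deng, K. (2026). Doubly robust target inference for generalized linear regression with completely missing covariates. arXiv:2609.24086.

Zhao, H. and Wang, T. (2026). Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469.

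\endgroup
\end{document}
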